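\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

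\title{Consistent Information Criterion Based on Toeplitz Weighting for High-Dimensional Multivariate Regression with Unknown Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variable selection in multivariate linear regression when the data form a Gaussian time series with unknown serial and cross-sectional dependence. The numbers of responses and of explanatory variables may both be proportional to the sample size, and no sparsity or separability is assumed.
We derive an information criterion whose bias correction is the value of a concave program over Toeplitz matrices.
Apart from a bandwidth term, the corrected log-likelihood ratio obeys the deviation bound of a noncentral chi-square variable.
Under geometrically decaying dependence, the criterion is therefore consistent at the signal rate that is optimal for independent observations.
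This holds whenever an effective dimension ratio stays below one. If the ratio may exceed one, no procedure is uniformly consistent at any signal strength.
We also show that no criterion with a nonrandom penalty is consistent over this class, even for strong signals.
\end{abstract}

\section{Introduction}

The behavior of the AIC \cite{akaike} and the BIC \cite{schwarz} in multivariate linear regression depends on the number of responses.
In the large-sample (LS) framework this number is fixed, and the BIC is consistent whereas the AIC is not.
In the high-dimensional (HD) framework it grows in proportion to the sample size, and the roles can be reversed \cite{ywf}.
Kono and Kubokawa \cite{kk} constructed a criterion, the MPIC, that is derived from the Kullback--Leibler (KL) risk and is consistent in both frameworks.
Consistent procedures are also known when the number of explanatory variables grows \cite{bfh,oy,bcfh}.
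All of these theorems concern independent observations.
The applications that motivate \cite{kk}, however, are time series of asset returns, and their empirical example first removes an AR(1) structure that is assumed common to all responses.
This raises the question of whether consistent selection is possible when the serial dependence is unknown, and how much signal it costs.

To state the problem, let $Y$ be an $n\times p$ matrix of responses and $X$ an $n\times k$ matrix of explanatory variables.
Put $d=p+k$ and $Z=(Y,X)$. We assume that
\begin{align}\label{eq:model}
Z=\mu+W,\qquad E[w_{t+h}w_t^\top]=\Gamma_h,
\end{align}
where $\mu$ is nonrandom, the rows $w_1^\top,\dots,w_n^\top$ of $W$ are jointly normal with mean zero, and $\Omega=E[Z^\top Z]/n$ is positive definite.
The matrices $\mu,\Gamma_0,\Gamma_1,\dots$ are unknown, and $\Gamma_0$ may be singular.
The model thus allows fixed regressors, autocorrelated errors, autocorrelated regressors, and feedback from the responses to later regressors.

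For $j\subset\omega=\{1,\dots,k\}$, let $X_j$ consist of the $k_j$ columns of $X$ indexed by $j$, and define
\begin{align*}
\Theta_j=E[X_j^\top X_j]^{-1}E[X_j^\top Y],\qquad
\Sigma_j=\frac1nE[(Y-X_j\Theta_j)^\top(Y-X_j\Theta_j)].
\end{align*}
Write $f(\cdot\mid M,\Sigma)$ for the density of $N_{n\times p}(M,\Sigma\otimes I_n)$.
Up to a factor of two and a term free of $j$, the smallest KL risk in model $j$ is
\begin{align*}
R_j=\min_{\Theta,\Sigma}E[-2\log f(Y\mid X_j\Theta,\Sigma)]=n\log|\Sigma_j|+np(\log2\pi+1).
\end{align*}
The true model $j_*$ is the set of nonzero rows of $\Theta_\omega$. It is the smallest model that minimizes $R_j$, and we write $R_*=R_{j_*}$.

\begin{definition}
A selection procedure $\hat j_*$ is \emph{consistent} along a sequence of distributions if $\pr(\hat j_*=j_*)\to1$ as $n\to\infty$.
\end{definition}

With $\hat\Sigma_j$ the least squares residual covariance matrix (divisor $n$), the classical criteria have the form
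\begin{align}\label{eq:family}
{\rm IC}_m(j)=n\log|\hat\Sigma_j|+np(\log2\pi+1)+m(j),
\end{align}
where $m(j)$ is nonrandom.
Under independence, the null distribution of Wilks' lambda depends only on the dimensions, so a penalty of this kind can offset the bias of $\log|\hat\Sigma_j|$.
Under \eqref{eq:model}, the leading bias depends on the matrices $\Gamma_h$. When $d$ is proportional to $n$, each of them has as many entries, in order of magnitude, as the whole data set.

The selection theory for dependent data that we know of either fixes the dimension \cite{nielsen,dgg} or assumes a sparse regression \cite{ing}.
Gonzalo and Pitarakis \cite{gp} found that overfitting by the AIC becomes rarer as the dimension of a vector autoregression (VAR) increases. We shall see that this can fail when the dimension is proportional to $n$.
The closest work is that of Mikusheva and S{\o}lvsten \cite{ms}. For one response, they showed that feedback and many autocorrelated regressors bias least squares at first order. They removed the bias of a linear contrast, for feedback of finite duration, by weights that solve trace equations.
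Our weights also solve trace equations, but the target is a difference of log-determinants, $p$ may grow, and no exogeneity is assumed.
Weighting by the reciprocal of one minus the leverage was used in \cite{nllm} to remove inversion bias in independent row sampling. The correction of the log-determinant for independent normal data was studied in \cite{clz}.

Our idea is to compute each determinant by generalized least squares, with a Toeplitz row covariance matrix chosen by a concave program.
We prove that the resulting statistic estimates $R_j-R_{j'}$ as accurately as one expects under independence, in one bound that covers the LS and HD frameworks and $k$ proportional to $n$.
The usual condition $d/n<1$ is replaced by $\lambda<1$, where $\lambda$ is the largest eigenvalue of a population hat matrix, and this threshold is exact.

Section \ref{sec:new} derives the criterion and states the main bound.
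Section \ref{sec:cons} gives its consistency and the inconsistency of the family \eqref{eq:family}.
Section \ref{sec:disc} discusses the tuning constants and shows that the conditions on the signal and on $\lambda$ cannot be improved.
Section \ref{sec:concl} concludes, and the proofs are collected in the appendix.
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $A^+$ for the Moore--Penrose inverse.

\section{New Information Criterion}\label{sec:new}
\subsection{Derivation}

Let $\cT_b$ be the space of symmetric $n\times n$ Toeplitz matrices whose $(t,t')$ entry vanishes for $|t-t'|>b$.
Let $A$ be a matrix with $n$ rows and full column rank less than $n$, and let the columns of $N$ be an orthonormal basis of the orthogonal complement of its column space. Define
\begin{align}\label{eq:beta}
\beta(A)=\sup_{U\in\cT_b,\ U\succ0}\left\{\log|N^\top UN|-\tr U+n\right\}.
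\end{align}
This is a concave program in $b+1$ variables, and its value lies between $0$ and $\rank A$.
We estimate $R_j$ by
\begin{align}\label{eq:Rhat}
\hat R_j=n\log|\hat\Sigma_j|+np(\log2\pi+1)+n\{\beta(Y,X_j)-\beta(X_j)\}.
\end{align}
Under the assumption below, $Z$ has full column rank with probability exponentially close to one. Otherwise $\hat R_j$ may be defined arbitrarily.

The motivation is as follows. The identity
\begin{align}\label{eq:reml}
|A^\top A|\,|N^\top UN|=|U|\,|A^\top U^{-1}A|,
\end{align}
familiar from restricted maximum likelihood \cite{harville}, shows that adding $\beta(A)$ to $\log|A^\top A|$ amounts to weighting the rows by $U^{-1}$.
The gradient of the objective in \eqref{eq:beta} is $M(U)-I$, where $M(U)=N(N^\top UN)^{-1}N^\top$.
Take $A=Z$ and $\mu=0$. The residual projection $M(I)$ gives too little weight to the frequencies at which the data have much power, which causes the bias.
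We prove that $E[M(U)]$ is close to $I$ at $U=I-n^{-1}E[Z\Omega^{-1}Z^\top]$, and that the weighted log-determinant is then almost unbiased.
This $U$ is unknown, but it is Toeplitz and nearly annihilates the gradient. The program can therefore find it without estimating any $\Gamma_h$.

Let $\nu_h=\|(\Gamma_0^+)^{1/2}\Gamma_h(\Gamma_0^+)^{1/2}\|_*$ be the sum of the canonical correlations between $w_t$ and $w_{t+h}$.

\begin{assumption}\label{ass:main}
There are constants $\kappa\ge1$ and $\lambda_0\in(0,1)$ such that
\begin{enumerate}
\item[(1)] $\rank\mu\le\kappa$ and $\Cov(\vecop W)\preceq\kappa\,\Gamma_0\otimes I_n$;
\item[(2)] $\lambda:=n^{-1}\|E[W\Gamma_0^+W^\top]\|\le\lambda_0$;
\item[(3)] $\nu_h\le\kappa(b/h)^2$ for $b<h<n$.
\end{enumerate}
\end{assumption}

These conditions are invariant under nonsingular linear transformations of the columns, so they do not restrict the conditioning of $\Gamma_0$ or $\Sigma_j$.
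For independent rows with nonsingular covariance we have $\lambda=d/n$, and we call $\lambda$ the \emph{effective dimension ratio}.
Let $\rho_h$ be the largest canonical correlation between $w_t$ and $w_{t+h}$.
The covariance bound in (1) holds with $\kappa=1+2\sum_{h\ge1}\rho_h$.
Since $\nu_h\le d\rho_h$, condition (3) holds with a constant $\kappa$ in each of the cases
\begin{align}\label{eq:decay}
\rho_h\le K\rho^h\ \text{ and }\ b\ge\frac{2\log d}{\log(1/\rho)};
\qquad\qquad
\rho_h\le Kh^{-2}\ \text{ and }\ b\ge\sqrt d,
\end{align}
where $K>0$ and $\rho\in(0,1)$ are constants.

The following is our main theorem. Its proof is in the appendix.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:main}, there are $c,C>0$, depending only on $\kappa$ and $\lambda_0$, with the following property.
Let $n\ge3$ and $1\le b,x\le cn/\log n$. For $j\subset j'\subset\omega$, put $r=k_{j'}-k_j$ and $\delta=R_j-R_{j'}$.
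Then, with probability at least $1-Ce^{-x}$,
\begin{align*}
\bigl|\hat R_j-\hat R_{j'}-\delta\bigr|\le C\left\{\sqrt{x(pr+\delta)}+x+b\right\}.
\end{align*}
\end{theorem}

A chi-square variable with $pr$ degrees of freedom and noncentrality $\delta$ satisfies the same bound around its mean, without the term $b$.
The first two terms do not involve $k_j$, although $k_j$ may be proportional to $n$.

To define the criterion, we partition $\omega$ into $g$ blocks of at most $s$ variables each.
Ordinary variable selection is the case $s=1$, and lag selection in a VAR is the case $s=p$.
From now on models are unions of blocks, $g_j$ is the number of blocks in $j$, and $j_*$ is the union of the blocks on which $\Theta_\omega$ is nonzero.
For $\alpha>0$, the Toeplitz-weighted information criterion is
\begin{align*}
{\rm TWIC}(j)=\hat R_j+\alpha g_j.
\end{align*}
Since the bias has already been removed, $\alpha$ only has to dominate the random error.

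\subsection{Examples}

First, let $X$ be nonrandom with $k$ bounded, and let $Y$ equal $X\Theta$ plus a stationary Gaussian error.
Then $\mu=(X\Theta,X)$ has rank $k$, and
\begin{align*}
R_j-R_*=n\log\left|I_p+n^{-1}\Sigma_\omega^{-1/2}\Theta^\top X^\top(I_n-P_j)X\Theta\Sigma_\omega^{-1/2}\right|,
\end{align*}
where $P_j$ is the projection onto the column space of $X_j$.
The signal is thus a function of the usual noncentrality matrix, and the regressors may contain trends.
For the error covariance $\Sigma\otimes(\rho^{|t-t'|})$ used in the example of \cite{kk}, we have $\lambda\le(p/n)(1+|\rho|)/(1-|\rho|)$.
Our results also allow each response to have its own dynamics and to lead or lag the others.

Second, let the rows $z_t^\top$ of $Z$ follow a stable VAR(1) whose transition matrix has eigenvalues $a_1,\dots,a_d$.
By stacking lags, this covers autoregressive distributed lag models and the selection of Granger-causal series.
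Here $\tr(\Gamma_0^{-1}\Gamma_h)=\sum_la_l^h$. Bounding a Toeplitz matrix by its symbol gives
\begin{align*}
\lambda\le\frac1n\max_\theta\sum_{l=1}^d\frac{1-|a_l|^2}{|e^{i\theta}-a_l|^2}.
\end{align*}
Condition (2) thus limits the number of persistent roots near any one frequency.

\section{Consistency}\label{sec:cons}

We now let $n\to\infty$ with $\kappa$ and $\lambda_0$ fixed. All other quantities, including the set $\cJ$ of candidate models, may vary with $n$. Put
\begin{align*}
\psi=\sqrt{ps\log(2g)}+\log(2g).
\end{align*}

\begin{assumption}\label{ass:tune}
$1\le b=o(n/\log n)$ and $\alpha/(\psi+b)\to\infty$.
\end{assumption}

When $g$ is large, an exhaustive search is impractical, so we also consider the knock-one-out rule of \cite{nbk}.

\begin{theorem}\label{thm:cons}
Suppose that Assumptions \ref{ass:main} and \ref{ass:tune} hold.
\begin{enumerate}
\item[(1)] If $j_*\in\cJ$, $\log\#\cJ=o(n/\log n)$, and $R_j-R_*\ge4\alpha g_{j_*\setminus j}$ for all $j\in\cJ$, then the minimizer of ${\rm TWIC}$ over $\cJ$ is consistent.
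\item[(2)] If $R_{\omega\setminus l}-R_*\ge4\alpha$ for every block $l\subset j_*$, then the union of the blocks $l$ with ${\rm TWIC}(\omega\setminus l)>{\rm TWIC}(\omega)$ is consistent.
\end{enumerate}
In both cases the convergence is uniform over the distributions that satisfy the conditions.
\end{theorem}

For example, suppose that $k$ is bounded, $\rho_h\le Kh^{-2}$ and $b=\lceil\sqrt d\,\rceil$. Then any signal of larger order than $\sqrt p$ suffices for a suitable $\alpha$, whether or not $p$ diverges.

One might hope that a suitable choice of $m(j)$ in \eqref{eq:family} would do the same job, at least when the errors are independent and the signal is strong.
The next theorem rules this out.
We recall that the exact AIC \cite{bt} has $m(j)=np(2k_j+p+1)/(n-p-k_j-1)$.
The criterion ${\rm MPIC}_{\rm Approx}$ of \cite{kk}, with the weight recommended there, adds $2\log\{1+(n/p)^{\varepsilon k_j}\}$ to this for a fixed $\varepsilon>0$.

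\begin{theorem}\label{thm:fail}
For every sufficiently small $\gamma>0$ there is an integer $q$ with the following property.
Let $(q+1)p/n\to\gamma$, and consider selecting the order of a VAR from $\{0,\dots,q\}$.
There are two sequences of stable Gaussian VARs, satisfying Assumption \ref{ass:main} with $b=\lceil\sqrt d\,\rceil$ and $\liminf(R_j-R_*)/(np)>0$ for every underspecified order, such that
\begin{enumerate}
\item[(1)] under the first, the AIC, the exact AIC and ${\rm MPIC}_{\rm Approx}$ prefer an overspecified order to the true one with probability tending to one;
\item[(2)] no criterion \eqref{eq:family} with a nonrandom penalty is consistent under both.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:cons}, the TWIC with $\alpha=p\log n$ is consistent under both sequences.

\section{Discussion}\label{sec:disc}

Two constants must be chosen, and neither has to be tuned precisely.
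The bandwidth $b$ only needs to meet a lower bound such as \eqref{eq:decay}, and increasing it up to the order of $\psi$ does not change the required signal.
Since $d\le2gps$, we always have $\log d\le C\psi$.
Under geometric decay we may therefore take $b$ of order $\log d$ and $\alpha=a_n\psi$, with $a_n\to\infty$ arbitrarily slowly.
The next theorem shows that the order $\psi$ is necessary even for independent observations. Hence unknown serial dependence of this kind costs nothing in the signal rate.

\begin{theorem}\label{thm:signal}
Let all blocks have size $s$, and let $p+k\le n$. There is an absolute constant $c>0$ such that every selection procedure errs with probability at least $1/10$ under some distribution with the following properties: the rows of $Z$ are i.i.d.\ centered normal, $j_*$ contains at most one block, and $R_j-R_*\ge c\psi$ for every $j\not\supset j_*$.
\end{theorem}

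Serial dependence does limit the admissible dimension.
At every value of $\lim p/n$, the bound $\lambda_0<1$ cannot be replaced by any constant greater than one.

\begin{theorem}\label{thm:sharp}
Fix $c_0\in(0,1)$ and $\lambda_1>1$. Let $k=1$, $p/n\to c_0$ and $b=\lceil\sqrt d\,\rceil$.
There is a constant $\kappa$ such that the following holds for all large $n$ and every $\delta>0$.
Every selection procedure errs with probability at least $0.49$ under some distribution \eqref{eq:model} that satisfies (1) and (3) of Assumption \ref{ass:main}, has $\lambda\le\lambda_1$, and has either $j_*=\emptyset$ or $R_\emptyset-R_*=\delta$.
\end{theorem}

In this class, a signal of larger order than $\sqrt p$ suffices when the bound on $\lambda$ is below one, and no signal suffices when it is above one.

\section{Concluding Remarks}\label{sec:concl}

We have constructed an estimator of differences of KL risks that needs no model for the serial dependence.
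It gives consistent variable selection at the optimal signal rate, up to the exact limit on the effective dimension.

Several limitations remain.
The proofs use normality, and the rank of the nonrandom part $\mu$ must be bounded.
The signal condition is optimal in rate, but we have not determined the constants, and we report no numerical experiments.
The boundary case $\lambda\to1$ is not covered.
Finally, Theorem \ref{thm:sharp} concerns the whole class \eqref{eq:model}. A narrower model, such as one with a known nonsingular row covariance matrix, can permit selection when $\lambda>1$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

In this subsection $c$ and $C$ depend only on $\kappa$ and $\lambda_0$ and may change from line to line.
By decreasing the constant $c$ in the theorem, we may assume that $n$ is large. We may also assume that $r\ge1$.
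Taking the trace in Assumption \ref{ass:main}(2) gives $\rank\Gamma_0\le\lambda_0n$, so $d\le\lambda_0n+\kappa<n$.

Multiply $Z$, $\mu$ and $W$ on the right by $(n\Omega)^{-1/2}$, and keep their names. Then
\begin{align*}
E[Z^\top Z]=I,\qquad \Cov(\vecop W)\preceq(\kappa/n)I,\qquad E[WW^\top]\preceq\lambda_0I,
\end{align*}
and we put $\Gamma=E[W^\top W]=I-\mu^\top\mu$.
A set of original columns corresponds to the subspace $S\subset\R^d$ spanned by the same columns of $\Omega^{1/2}$.
Let $O_S$ be an orthonormal basis of $S$, and put $\Pi_S=O_SO_S^\top$, $Z_S=ZO_S$ and
\begin{align*}
\Phi_S(U)=\log|U|+\log|Z_S^\top U^{-1}Z_S|-\tr U+n,\qquad F_S=\sup_{U\in\cT_b,\ U\succ0}\Phi_S(U).
\end{align*}
Let $S_{00},S_{10},S_{01},S_{11}$ correspond to $X_j$, $(Y,X_j)$, $X_{j'}$, $(Y,X_{j'})$.
For any quantity $\xi_S$ we abbreviate $\xi_{S_{10}}$ to $\xi_{10}$, and so on, and write $\Delta\xi=\xi_{11}-\xi_{10}-\xi_{01}+\xi_{00}$.
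By \eqref{eq:Rhat} and \eqref{eq:reml},
\begin{align}\label{eq:target}
\hat R_j-\hat R_{j'}-\delta=-n\,\Delta F.
\end{align}
We first give three lemmas.

\begin{lemma}\label{lem:sv}
Fix $\eta>0$. Let $V$ be a centered Gaussian matrix with $n$ rows and at most $n$ columns such that
$\Cov(\vecop V)\preceq(\kappa/n)I$, $a^2I\preceq E[V^\top V]\preceq I$ and $E[VV^\top]\preceq\lambda I$, where $\lambda\le1$.
For $n\ge n_0(\kappa,\eta)$, all singular values of $V$ lie in $[a-\sqrt\lambda-\eta,\,1+\sqrt\lambda+\eta]$ with probability at least $1-e^{-c(\kappa,\eta)n}$.
\end{lemma}

\begin{proof}
This is a consequence of Theorem 2.1 of \cite{bbvh}, which gives the following.
Let $H=A_0+\sum_i\xi_iA_i$, with symmetric coefficients of order $n'$ and independent standard normal $\xi_i$. Let $H_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, with free semicircular $s_i$.
Put $\sigma^2=\|\sum_iA_i^2\|$ and $v^2=\|\Cov(\vecop H)\|$.
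Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $C\{(v\sigma)^{1/2}(\log n')^{3/4}+vt\}$ of the spectrum of $H_{\rm free}$, where $C$ is absolute.

Write $V=\sum_i\xi_iV_i$ and realize $s_i=\ell_i+\ell_i^*$ by creation operators, so that $\ell_i^*\ell_l=1\{i=l\}$.
Then $V_{\rm free}=V_++V_-$, where $V_+=\sum_iV_i\otimes\ell_i$ and $V_-=\sum_iV_i\otimes\ell_i^*$ satisfy $V_+^*V_+=E[V^\top V]\otimes1$ and $V_-V_-^*=E[VV^\top]\otimes1$.
Hence the spectrum of $(V_{\rm free}^*V_{\rm free})^{1/2}$ lies in $[a-\sqrt\lambda,1+\sqrt\lambda]$.
For any bounded operator $B$, a Schur complement shows that the spectrum of
$\left(\begin{smallmatrix}I&B\\B^*&0\end{smallmatrix}\right)$ in $(-\infty,1)$
is the image of the spectrum of $(B^*B)^{1/2}$ under $z\mapsto(1-\sqrt{1+4z^2})/2$. This map is a homeomorphism of $[0,\infty)$ onto $(-\infty,0]$.
Now apply the quoted theorem to this block matrix with $B=V$, $\sigma\le1$, $v^2\le2\kappa/n$, and $t$ a small multiple of $\sqrt n$.
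\end{proof}

Write $W=V\Gamma^{1/2}$, where $V$ acts on the range of $\Gamma$ and $E[V^\top V]=I$ there.
By Assumption \ref{ass:main}, Lemma \ref{lem:sv} applies to $V$ with $a=1$.
It also applies to $QV$ with $a^2=1-\kappa^2/n$, where $Q$ projects onto the orthogonal complement of the columns of $\mu$.
So there is an event $\cE$ with $\pr(\cE^c)\le e^{-cn}$ on which, for $Z_t=\mu+\sqrt tW$, all $t\in[0,1]$ and all $y\in\R^d$,
\begin{align*}
\|Z_ty\|\ge\sqrt t\,\|QWy\|\ge c\sqrt t\,\|\Gamma^{1/2}y\|,\qquad \|\mu y\|\le\|Z_ty\|+3\|\Gamma^{1/2}y\|.
\end{align*}
Since $\|y\|^2=\|\mu y\|^2+\|\Gamma^{1/2}y\|^2$, we have on $\cE$
\begin{align}\label{eq:good}
\|W\|\le3,\qquad (1-t)\Gamma+Z_t^\top Z_t\succeq cI\quad(0\le t\le1).
\end{align}

Put $\epsilon=n^{-2}$. For a nonrandom $d\times d$ matrix $J$ with $0\preceq J\preceq\sqrt{1-\epsilon}\,I$, define
\begin{align*}
U_J=I-E[WJ^2W^\top],\qquad
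\cH=\begin{pmatrix}U_J&ZJ\\-JZ^\top&I-J^2\end{pmatrix},\qquad \cG=\cH^{-1},\qquad \cD=\diag(I,J).
\end{align*}
Diagonalizing the covariance of $W$, we can write
\begin{align*}
\cW=\begin{pmatrix}0&W\\-W^\top&0\end{pmatrix}=\sum_i\xi_i\cA_i,
\end{align*}
where the $\xi_i$ are independent standard normal and the $\cA_i$ are antisymmetric and orthogonal in the Frobenius inner product. They satisfy $\|\cA_i\|_F^2\le v^2:=2\kappa/n$ and $\sum_i\cA_i^\top\cA_i\preceq I$.
Put $\cS[B]=\sum_i\cA_iB\cA_i$ and $\cS_J[B]=\cD\cS[\cD B\cD]\cD$. Then
\begin{align}\label{eq:S}
\|\cS[B]\|\le\|B\|,\qquad \|\cS[B]\|\le C\|B\|_*/n,\qquad \|\cS[B]\|_F\le C\|B\|_F.
\end{align}
The first bound is the Cauchy--Schwarz inequality. The second follows, for $B$ of rank one and hence for all $B$, from $E[(y^\top\cW z)^2]\le v^2$ for unit vectors $y,z$. The third follows from the second.
The same bounds hold for the block maps $B\mapsto E[WBW^\top]$ and $B\mapsto E[W^\top BW]$.

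In the spirit of the method of characteristics for random matrices (see \cite{sw}), we connect $\cH=\cH_1$ to a nonrandom matrix by
\begin{align*}
\cH_t=\cH_0+\sqrt t\,\cD\cW\cD+t\,\cS_J[I],\qquad
\cH_0=\begin{pmatrix}I&\mu J\\-J\mu^\top&I-J\mu^\top\mu J\end{pmatrix},
\end{align*}
and put $\cG_t=\cH_t^{-1}$. Direct calculation gives
\begin{align}\label{eq:G0}
|\cH_0|=1,\qquad
\cG_0=\begin{pmatrix}I-\mu J^2\mu^\top&-\mu J\\J\mu^\top&I\end{pmatrix},\qquad
\|\cH_0-I\|_*+\|\cG_0-I\|_*\le C.
\end{align}
The symmetric part of $\cH_t$ is at least $\epsilon I$, so $\|\cG_t\|\le n^2$ always.
The upper left block of $\cH_t$ lies between $(1-\lambda_0)I$ and $I$. By \eqref{eq:good}, its Schur complement is at least $I-J^2+cJ^2$ on $\cE$.
Thus $\|\cG_t\|\le C$ on $\cE$.

Let $2\le u\le cn/\log n$. A random variable bounded by a fixed power of $n$ has $L^u$ norm at most $n^{-10}$ on $\cE^c$.
In particular, the fixed powers of $\|\cG_t\|$ that occur below are bounded in $L^u$.
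We use the Gaussian moment inequality \cite{pisier}: for Lipschitz $f$,
\begin{align}\label{eq:pisier}
\|f(W)-Ef(W)\|_{L^u}\le C\sqrt{u/n}\,\bigl\|\,\|\nabla f(W)\|_F\bigr\|_{L^u}.
\end{align}
We convert moments to tails by $\pr(|\xi|>e\|\xi\|_{L^u})\le e^{-u}$.

In the next two lemmas, $P_1,P_2,P_3$ are products of at most ten factors, each of which is $\cG_t$ or a nonrandom matrix of norm at most one.

\begin{lemma}\label{lem:cross}
$\|E[P_1\,\cS[P_2-EP_2]\,P_3]\|\le C/n$.
\end{lemma}

\begin{proof}
We use the bound
\begin{align}\label{eq:cross}
\Bigl\|\sum_{i,l}\cA_iB_1\cA_lB_2\cA_iB_3\cA_l\Bigr\|\le v^2\|B_1\|\,\|B_2\|\,\|B_3\|.
\end{align}
Such sums were introduced in \cite{tropp}, and the bound is from \cite{bbvh}. We recall its proof.
Let $B_1,B_2,B_3$ be contractions and $y$ a unit vector, and put $T(A)=\sum_l\cA_lA\cA_ly$.
By orthogonality, the squared Hilbert--Schmidt norm of the linear map $T$ is $\sum_l\|\cA_l\|_F^2\|\cA_ly\|^2\le v^2$.
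By orthogonality again, $\sum_i\|T(B_2\cA_iB_3)\|^2\le v^4$.
The Cauchy--Schwarz inequality gives $\|\sum_i\cA_iB_1T(B_2\cA_iB_3)\|\le v^2$, which is \eqref{eq:cross}.

Let $\xi'$ be an independent copy of $\xi=(\xi_i)$. Apply the identity
\begin{align*}
\Cov(f_1(\xi),f_2(\xi))=\int_0^1\sum_lE\bigl[\partial_lf_1(\xi)\,(\partial_lf_2)(\theta\xi+\sqrt{1-\theta^2}\,\xi')\bigr]d\theta
\end{align*}
with $f_1$ the product of an entry of $P_1$ and an entry of $P_3$, and $f_2$ an entry of $P_2$.
We have $\partial_l\cG_t=-\sqrt t\,\cG_t\cD\cA_l\cD\cG_t$.
So we obtain a bounded number of sums over $(i,l)$, each with one $\cA_l$ between the two factors $\cA_i$ and one $\cA_l$ outside them.
Each sum is bounded by \eqref{eq:cross}, and the remaining resolvent norms have bounded moments.
\end{proof}

\begin{lemma}\label{lem:mean}
We have $\|E\cG-\cG_0\|\le C/n$. Moreover, for $t=1$, the matrix $\cR=\cS[\cD(\cG-I)\cD]$ satisfies $\|E[P_1\cR P_3]\|\le C/n$.
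\end{lemma}

\begin{proof}
Put $e_t=\|E\cG_t-\cG_0\|$, and split $\cG_t-I=(\cG_t-E\cG_t)+(E\cG_t-\cG_0)+(\cG_0-I)$.
We apply Lemma \ref{lem:cross} to the first part, the first bound in \eqref{eq:S} to the second, and the second bound in \eqref{eq:S} with \eqref{eq:G0} to the third. This gives
\begin{align}\label{eq:split}
\bigl\|E[P_1\cS[\cD(\cG_t-I)\cD]P_3]\bigr\|\le C(e_t+1/n).
\end{align}
Gaussian integration by parts yields $E[\cG_t\cD\cW\cD\cG_t]=-2\sqrt t\,E[\cG_t\cS_J[\cG_t]\cG_t]$, and therefore
\begin{align*}
\frac{d}{dt}E\cG_t=E\bigl[\cG_t\,\cS_J[\cG_t-I]\,\cG_t\bigr].
\end{align*}
Since $e_0=0$, Gronwall's inequality and \eqref{eq:split} give $e_t\le C/n$. Both claims follow.
\end{proof}

We now turn to the theorem.
For a subspace $S$, take $J=J_S=\sqrt{1-\epsilon}\,\Pi_S$, and write $U_S=U_{J_S}$ and
\begin{align*}
\Psi_S=\log|\cH|+\tr(I-U_S)=\log|U_S|+\log|\epsilon I+(1-\epsilon)Z_S^\top U_S^{-1}Z_S|+\tr(I-U_S).
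\end{align*}
Let $N_S$ be an orthonormal basis of the orthogonal complement of the columns of $Z_S$, and define
\begin{gather*}
G_S(U)=O_S(Z_S^\top U^{-1}Z_S)^{-1}O_S^\top,\qquad K_S(U)=U^{-1}ZG_S(U),\\
M_S(U)=U^{-1}-U^{-1}ZG_S(U)Z^\top U^{-1}=N_S(N_S^\top UN_S)^{-1}N_S^\top.
\end{gather*}
Let $[\cdot]_{\rm u}$ and $[\cdot]_{\rm l}$ denote the upper left and lower right blocks.
On $\cE$ we have $|\Psi_S-\Phi_S(U_S)|\le C/n$ and, with errors of operator norm at most $C\epsilon$,
\begin{align}\label{eq:blocks}
[\cG]_{\rm u}\approx M_S(U_S),\qquad \Pi_S[\cG]_{\rm l}\Pi_S\approx G_S(U_S),\qquad \nabla_W\Psi_S\approx2K_S(U_S).
\end{align}
On $\cE$, and for $\frac12(1-\lambda_0)I\preceq U\preceq2I$, the first two derivatives of $K_S$ and $M_S$ in $U$ are finite sums of products of the directions with matrices of bounded operator norm.

\medskip\noindent\emph{Step 1: the mean of $\Delta\Psi$.}
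Let $S\subset S'$ and $J=(1-\theta)J_S+\theta J_{S'}$, and denote $\theta$-derivatives by a dot.
With $\cB_i=\cD\cA_i\cD$, we have $\cH=\cH_0+\sum_i\xi_i\cB_i+\sum_i\cB_i^2$ and $\tr(I-U_J)=-\frac12\sum_i\tr\cB_i^2$.
Integration by parts gives
\begin{align*}
\frac{d}{d\theta}\{E\log|\cH|+\tr(I-U_J)\}
&=\tr(E[\cG]\dot\cH_0)-\sum_iE\tr\{(\cG-I)\cB_i(\cG-I)\dot\cB_i\}\\
&=\tr\{(E\cG-\cG_0)\dot\cH_0\}-\tr\bigl\{E[(\cG-I)\cD\cR+\cR\cD(\cG-I)]\,\dot\cD\bigr\}.
\end{align*}
Here we used $\tr(\cG_0\dot\cH_0)=0$, which holds because $|\cH_0|=1$.
Now $\|\dot\cH_0\|_*\le C$ and $\|\dot\cD\|_*\le\dim S'-\dim S$.
Lemma \ref{lem:mean} therefore yields $|E\Psi_{S'}-E\Psi_S|\le C(\dim S'-\dim S)/n$.
Pairing the four terms of $\Delta\Psi$ in either of the two ways, we obtain
\begin{align}\label{eq:step1}
n|E\Delta\Psi|\le C\min(p,r)\le C\sqrt{pr}.
\end{align}

\medskip\noindent\emph{Step 2: the fluctuation of $\Delta\Psi$.}
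Let $N_1$ and $N_2$ be orthonormal bases of $S_{11}\ominus S_{01}$ and $S_{11}\ominus S_{10}$. They have $p$ and $r$ columns.
For a positive definite operator $T$ on $S_{11}$, let $\Pi^T_S$ be the orthogonal projection onto $T^{1/2}S$.
If $Q_1,Q_2$ are the projections onto two subspaces with trivial intersection and $Q$ is the projection onto their sum, then $\|Q-Q_1-Q_2\|_F^2=2\|Q_1Q_2\|_F^2$.
Applied to the ranges of $T^{-1/2}N_1$ and $T^{-1/2}N_2$, this gives
\begin{align}\label{eq:cc}
\|\Delta\Pi^T\|_F^2=2\bigl\|(N_1^\top T^{-1}N_1)^{-1/2}N_1^\top T^{-1}N_2(N_2^\top T^{-1}N_2)^{-1/2}\bigr\|_F^2.
\end{align}
The singular values $\varrho_i$ of the matrix on the right are the partial canonical correlations between $Y$ and $X_{j'\setminus j}$ given $X_j$, computed from the Gram matrix $T$.
For $T=I$ we have $\delta/n=-\sum_i\log(1-\varrho_i^2)$, so
\begin{align}\label{eq:pop}
\|\Delta\Pi\|_F^2=2\|N_1^\top N_2\|_F^2\le2\delta/n.
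\end{align}
Since $U_S=I-(1-\epsilon)E[W\Pi_SW^\top]$, the bounds \eqref{eq:S} give
\begin{align}\label{eq:U}
\|U_{1a}-U_{0a}\|\le\frac{Cp}n,\qquad \|U_{a1}-U_{a0}\|\le\frac{Cr}n\quad(a=0,1),\qquad \|\Delta U\|_F\le C\sqrt{\delta/n}.
\end{align}

Put $D_1=K_{10}-K_{00}$ and $D_2=K_{01}-K_{00}$. These are functions of $U$ whose values have ranks at most $p$ and $r$.
On $\cE$, by \eqref{eq:blocks}, $\frac12\nabla\Delta\Psi$ equals
\begin{align*}
(\Delta K)(U_{11})&+\{D_1(U_{11})-D_1(U_{10})\}+\{D_2(U_{11})-D_2(U_{01})\}\\
&+\{K_{00}(U_{11})-K_{00}(U_{10})-K_{00}(U_{01})+K_{00}(U_{00})\}
\end{align*}
up to an error of Frobenius norm $C\epsilon\sqrt n$. We bound the four terms in Frobenius norm.

The second term has rank at most $2p$ and operator norm at most $Cr/n$, so it is at most $C\sqrt p\,r/n\le C\sqrt{pr/n}$. The third is bounded in the same way.
For the fourth, interpolate the four matrices $U_{00},\dots,U_{11}$ bilinearly over $[0,1]^2$ and integrate the mixed derivative of $K_{00}$. By \eqref{eq:U}, the result is at most
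\begin{align*}
C\|\Delta U\|_F+C\sqrt n\,pr/n^2\le C\sqrt{(pr+\delta)/n}.
\end{align*}
For the first, let $T$ be the compression of $Z^\top U_{11}^{-1}Z$ to $S_{11}$, so that $cI\preceq T\preceq CI$ on $\cE$.
Then $(\Delta K)(U_{11})=U_{11}^{-1}ZT^{-1/2}(\Delta\Pi^T)T^{-1/2}$.
By \eqref{eq:cc} and \eqref{eq:blocks}, its norm is at most $C(\zeta+\epsilon\sqrt n)$, where $\zeta=\|N_1^\top[\cG]_{\rm l}N_2\|_F$ and $\cG$ is formed with $S=S_{11}$.

By Lemma \ref{lem:mean}, $\|E[\cG]_{\rm l}-I\|\le C/n$. By \eqref{eq:pisier}, each of the $pr$ entries of $N_1^\top[\cG]_{\rm l}N_2$ has variance at most $C/n$.
Together with \eqref{eq:pop}, this gives $E\zeta^2\le C(pr+\delta)/n$.
Since $\|\nabla\zeta\|_F\le2\|\cG\|^2$, it follows that $\|\zeta\|_{L^u}\le C\sqrt{(pr+\delta+u)/n}$.
Off $\cE$, the gradient of $\Delta\Psi$ is bounded by a power of $n$.
Hence $\|\nabla\Delta\Psi\|_F$ satisfies the same $L^u$ bound as $\zeta$. By \eqref{eq:pisier} and \eqref{eq:step1},
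\begin{align}\label{eq:step2}
n\|\Delta\Psi\|_{L^u}\le C\sqrt{u(pr+\delta+u)}.
\end{align}

\medskip\noindent\emph{Step 3: the estimated weights.}
We show that, for each $S$, with probability at least $1-Ce^{-x}$,
\begin{align}\label{eq:step3}
n|F_S-\Phi_S(U_S)|\le C(x+b).
\end{align}
The matrix $U_S$ is Toeplitz, and its entries at distance $h\ge1$ from the diagonal are at most $\nu_h/n$ in absolute value.
Let $\bar U\in\cT_b$ be its truncation to the band. By Assumption \ref{ass:main}(3),
\begin{align}\label{eq:band}
\|\bar U-U_S\|\le Cb/n,\qquad \|\bar U-U_S\|_F^2\le Cb/n.
\end{align}
Bounding the operator norm by the largest absolute row sum, we also have
\begin{align}\label{eq:flat}
\|A\|\le C\sqrt{b/n}\,\|A\|_F\qquad(A\in\cT_b).
\end{align}
By \eqref{eq:reml}, the first and second derivatives of $\Phi_S$ at $U$ in a symmetric direction $A$ are $\tr\{A(M_S(U)-I)\}$ and $-\tr\{(M_S(U)A)^2\}$.
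Put $\cM=[\cG]_{\rm u}$ and $u=x+C_1b$, where $C_1$ is a sufficiently large constant.

We first bound the gradient.
For a nonrandom symmetric $A$, Lemma \ref{lem:mean}, \eqref{eq:G0}, \eqref{eq:pisier} and $\|A\|_*\le\sqrt n\|A\|_F$ give
\begin{align}\label{eq:lin}
|\tr\{A(\cM-I)\}|\le C\sqrt{u/n}\,\|A\|_F+\kappa\|A\|
\end{align}
with probability at least $1-e^{-u}$.
We apply this to $\bar U-U_S$ and to a $1/2$-net of the Frobenius unit sphere of $\cT_b$, which has at most $5^{b+1}$ points.
On $\cE$ we have $\|M_S(\bar U)-\cM\|_F\le C\sqrt{b/n}$ by \eqref{eq:blocks} and \eqref{eq:band}.
Using \eqref{eq:band}, \eqref{eq:flat} and Taylor's formula, we obtain, with probability at least $1-Ce^{-x}$,
\begin{align}\label{eq:grad}
|\Phi_S(\bar U)-\Phi_S(U_S)|\le Cu/n,\qquad
|\tr\{A(M_S(\bar U)-I)\}|\le C\sqrt{u/n}\,\|A\|_F\quad\text{for all }A\in\cT_b.
\end{align}

Next we bound the curvature.
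Fix $A\in\cT_b$ with $\|A\|_F=1$, and put $\tilde A=\diag(A,0)$ and $\cQ=\cG\tilde A\cG$.
Taking expectations in $\cH\cQ=\tilde A\cG$ and integrating by parts gives
\begin{align*}
\cH_0E\cQ-E[\cS_J[\cG-I]\cQ]-E[\cS_J[\cQ]\cG]=\tilde A\,E\cG.
\end{align*}
By Lemmas \ref{lem:mean} and \ref{lem:cross}, we may drop the second term and replace the third expectation by $\cS_J[E\cQ]E\cG$, at a cost of $C\|A\|/n$ in operator norm.
Also $\|E\cQ\|\le C\|A\|$ and $\|\cH_0-I\|_F+\|E\cG-I\|_F\le C$. Therefore
\begin{align}\label{eq:two}
\|E\cQ-\cS_J[E\cQ]-\tilde A\|_F\le C\|A\|\le C\sqrt{b/n}.
\end{align}
Each diagonal block of $\cS_J[B]$ depends only on the other diagonal block of $B$.
By \eqref{eq:S}, the lower right block of \eqref{eq:two} gives $\|[E\cQ]_{\rm l}\|_F\le C\|[E\cQ]_{\rm u}\|_F+C\sqrt{b/n}$.
The upper left block then gives $1\le C\|[E\cQ]_{\rm u}\|_F+C\sqrt{b/n}$.
Since $[\cQ]_{\rm u}=\cM A\cM$ and $b/n$ is small, we conclude that $E\|\cM A\cM\|_F\ge c_1$ for a constant $c_1>0$.

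The gradient of $\|\cM A\cM\|_F$ in $W$ has norm at most $C\|\cG\|^3$. As $u/n$ is small, \eqref{eq:pisier} gives $\|\cM A\cM\|_F\ge c_1/2$ with probability at least $1-e^{-u}$.
On $\cE$, the map $A\mapsto\|\cM A\cM\|_F$ is $C$-Lipschitz.
A net of small constant mesh, with at most $C^{b+1}$ points, thus extends the lower bound $c_1/4$ to the whole sphere with probability at least $1-Ce^{-x}$.
By \eqref{eq:blocks}, this implies $\|N_S^\top AN_S\|_F\ge c\|A\|_F$ on $\cT_b$. Hence
\begin{align}\label{eq:curv}
\tr\{(M_S(U)A)^2\}\ge\tfrac14\|N_S^\top AN_S\|_F^2\ge c\|A\|_F^2\qquad(A\in\cT_b,\ 0\prec U\preceq2I).
\end{align}

By \eqref{eq:grad} and \eqref{eq:curv}, every $A\in\cT_b$ with $\|A\|_F\le(1-\lambda_0)/4$ satisfies
\begin{align*}
\Phi_S(\bar U+A)-\Phi_S(\bar U)\le C\sqrt{u/n}\,\|A\|_F-c\|A\|_F^2.
\end{align*}
The right side is negative on the boundary of this ball, because $u/n$ is small.
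By concavity, the supremum defining $F_S$ is attained inside the ball, and $0\le F_S-\Phi_S(\bar U)\le Cu/n$.
Together with \eqref{eq:grad}, this proves \eqref{eq:step3}.

The theorem follows from \eqref{eq:target}, \eqref{eq:step3} for the four subspaces, the bound $|\Psi_S-\Phi_S(U_S)|\le C/n$, and \eqref{eq:step2} with $u=\max(x,2)$. \qed

\subsection{Proof of Theorem \ref{thm:cons}}

Put $a=\{\alpha/(\psi+b)\}^{1/2}$, which diverges.
For $j\in\cJ\setminus\{j_*\}$, put $t_+=g_{j\setminus j_*}$, $t_-=g_{j_*\setminus j}$, $t=t_++t_-$ and $\delta_j=R_j-R_*$.
We apply Theorem \ref{thm:main} to the pairs $j\subset j\cup j_*$ and $j_*\subset j\cup j_*$, with
\begin{align*}
x=\min\{at\log(2g),\ cn/\log n\}.
\end{align*}
The two risk differences are $\delta_j$ and $0$, and $r\le st$ in both cases.
At most $g^t$ models share a value of $t$, so the total failure probability is at most
\begin{align*}
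C\sum_{t\ge1}g^t(2g)^{-at}+C\,\#\cJ\,e^{-cn/\log n}\to0.
\end{align*}
Outside the failure events, for large $n$ and all such $j$,
\begin{align*}
|\hat R_j-\hat R_{j_*}-\delta_j|\le\delta_j/2+Cat(\psi+b)\le\delta_j/2+\alpha t/2.
\end{align*}
Since $\delta_j\ge4\alpha t_-$, it follows that
\begin{align*}
{\rm TWIC}(j)-{\rm TWIC}(j_*)\ge\delta_j/2-\alpha t/2+\alpha(t_+-t_-)\ge\alpha t/2>0.
\end{align*}
This proves (1).

For (2), apply the same argument with $t=1$ to the $g\le n$ pairs $\omega\setminus l\subset\omega$.
With probability tending to one, $\hat R_{\omega\setminus l}-\hat R_\omega$ is at most $\alpha/2$ for every block outside $j_*$ and at least $3\alpha/2$ for every block in $j_*$. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

Let $q\ge4$ be an even integer, to be chosen below. The rows of $Z$ stack $y_t,\dots,y_{t-q}$, so $d=(q+1)p$.
In both sequences, the coordinates of $y_t$ are independent stationary processes of the form $\xi_t=a\xi_{t-l}+\varepsilon_t$, with standard normal innovations.
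In the first sequence, $p_1=\lfloor p/3\rfloor$ coordinates have $(a,l)=(1/2,q/2)$, another $p_1$ have $(a,l)=(1/2,q-1)$, and the remaining $p_2\ge p/3$ are white noise.
In the second, all coordinates have $l=q$ and a common small $a\in(0,1/2]$.
The true orders are $q-1$ and $q$. An underspecified order has $R_j-R_*\ge np_1\log(4/3)$ in the first case and $R_j-R_*=-np\log(1-a^2)$ in the second.

The canonical correlations $\rho_h$ decay geometrically, uniformly in $p$, so (1) and (3) of Assumption \ref{ass:main} hold.
For $h\ge1$, the number $\tau_h=\tr(\Gamma_0^{-1}\Gamma_h)$ is the trace of the $h$th power of the companion matrix. (These traces also enter the fixed-dimensional bias formula of \cite{pope}.)
A coordinate with parameters $(a,l)$ contributes $la^{h/l}$ to $\tau_h$ if $l$ divides $h$, and $0$ otherwise.
Hence $\lambda\le(d+2\sum_{h\ge1}\tau_h)/n\le3d/n$, and (2) holds for small $\gamma$.

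We use the normalization and notation of Section \ref{app:main}, with $j$ and $j'$ the orders $q-1$ and $q$. Put $\Lambda=\log(|\hat\Sigma_j|/|\hat\Sigma_{j'}|)$.

Consider the first sequence. The matrix $L=E[ZZ^\top]$ has entries $\tau_{|t-t'|}/n$, and $\|L\|\le4\gamma$ for large $n$.
Put $\hat G=(Z^\top Z)^{-1}$ and $G=G_{11}(U_{11})$.
By Lemma \ref{lem:sv}, the singular values of $Z$ are within $3\sqrt\gamma$ of one with probability tending to one.
On this event, the identity $\hat G-G=\hat GZ^\top(U_{11}^{-1}-I)ZG$ gives
\begin{align}\label{eq:expand}
\|\hat G-G-Z^\top LZ\|\le C_0\gamma^{3/2},
\end{align}
where $C_0$ is an absolute constant, and in particular does not depend on $q$.

Let $B_0$ and $B_q$ be the $d\times p_2$ matrices that select the white noise coordinates at lags $0$ and $q$.
The normalization only multiplies these columns of $Z$ by $n^{-1/2}$, and the ranges of $B_0$ and $B_q$ lie in those of $N_1$ and $N_2$.
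By Lemma \ref{lem:mean}, \eqref{eq:pisier} and \eqref{eq:blocks}, $p_2^{-1}\tr(B_0^\top GB_q)\to0$ in probability.
The variable $p_2^{-1}\tr(B_0^\top Z^\top LZB_q)$ has variance tending to zero, and its mean is
\begin{align*}
\Bigl(1-\frac qn\Bigr)\frac{\tau_q}n=\Bigl(1-\frac qn\Bigr)\frac{p_1q}{8n}\to\frac{\gamma q}{24(q+1)}\ge\frac\gamma{30}.
\end{align*}
The statistic $\Lambda$ is at least the sum of the squared sample partial canonical correlations, which are described after \eqref{eq:cc} with $T=Z^\top Z$.
So, by \eqref{eq:expand}, there are absolute constants $c_2,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and with probability tending to one,
\begin{align}\label{eq:over}
\Lambda\ge\frac{\|N_1^\top\hat GN_2\|_F^2}{\|\hat G\|^2}\ge\frac{\{\tr(B_0^\top\hat GB_q)\}^2}{p_2\|\hat G\|^2}\ge c_2\gamma^2p.
\end{align}
Now choose $q$ with $3\gamma/q\le c_2\gamma^2/4$.
For the AIC, $m(j')-m(j)=2p^2$. For the exact AIC, this difference is at most $2n^2p^2/(n-d-1)^2$, and ${\rm MPIC}_{\rm Approx}$ adds $O(p)$ to it.
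For small $\gamma$ and large $n$, all three are at most $(3\gamma/q)np$. By \eqref{eq:over}, this proves (1).

Consider the second sequence. For each of the four subspaces, the entry of $E[Z\Pi_SZ^\top]$ at distance $h\ge1$ from the diagonal is zero unless $q$ divides $h$, and then it is at most $(d/n)a^{h/q}$.
For $S_{11}$ this was shown above. For the other three it holds because any $q$ consecutive lags are uncorrelated.
Thus $U_S=(1-\dim S/n)I+O(a)$ in operator norm.
Put $\varpi(z)=z+(1-z)\log(1-z)$. By \eqref{eq:reml},
\begin{align*}
\Phi_S(U_S)=\log|Z_S^\top Z_S|+n\varpi(\dim S/n)+O(an),
\end{align*}
where the implied constant is absolute.
We have $\Lambda=\delta/n-\Delta\log|Z_S^\top Z_S|$ and $\varpi''(z)=1/(1-z)$, and $\Delta\{\Phi_S(U_S)\}=O_p(1)$ by \eqref{eq:step2}. Therefore
\begin{align*}
\Lambda\le-p\log(1-a^2)+\frac{p^2}{n-d}+O(an)+O_p(1).
\end{align*}
For a sufficiently small fixed $a$, this gives $\Lambda\le c_2\gamma^2p/2$ with probability tending to one.

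If $m(j')-m(j)\le\frac34c_2\gamma^2np$ for infinitely many $n$, the criterion is inconsistent under the first sequence, by \eqref{eq:over}.
Otherwise it is inconsistent under the second. This proves (2). \qed

\subsection{Proof of Theorem \ref{thm:signal}}

We use the standard mixture argument (see \cite{is}).
Under $P_0$, all entries of $Z$ are independent standard normal.
For a block $l$, let $P_l$ be obtained by adding $X_l\Theta$ to $Y$, where the $s\times p$ matrix $\Theta$ has independent entries $\pm\theta$ with equal probabilities.
We choose $\theta$ so that $\|\Theta\|_F^2=ps\theta^2=\eta\psi/n$, for a small $\eta\le1/2$.
Since $p\le n$ and $gs\le n$, we have $\psi\le2n$, so $\|\Theta\|_F^2\le1$.
For each value of $\Theta$ and each $j\not\supset l$, it follows that
\begin{align*}
R_j-R_*=n\log|I+\Theta^\top\Theta|\ge n\log(1+\|\Theta\|_F^2)\ge\eta\psi/2.
\end{align*}

By convexity, ${\rm KL}(P_l\|P_0)\le\eta\psi/2$.
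Given $X$, the second moment of the likelihood ratio under $P_0$ is
\begin{align*}
E_{\Theta,\Theta'}\exp\{\tr(\Theta^\top X_l^\top X_l\Theta')\}\le\exp(ps\theta^4\|X_l\|^4/2),
\end{align*}
where $\Theta'$ is an independent copy of $\Theta$.
Since $E\|X_l\|^4\le Cn^2$, we also have ${\rm KL}(P_l\|P_0)\le C\eta^2\psi^2/(ps)$.
Using the first bound if $ps\le\log(2g)$ and the second otherwise, we obtain ${\rm KL}(P_l\|P_0)\le C\eta\log(2g)$.

Suppose that a procedure errs with probability less than $1/10$ under $P_0$ and for every $l$ and $\Theta$.
Then some block $l$ has $P_0(\hat j_*=l)\le1/(10g)$ and $P_l(\hat j_*=l)\ge9/10$.
The data processing inequality gives ${\rm KL}(P_l\|P_0)\ge0.9\log(10g)-\log2\ge\frac12\log(2g)$.
This is a contradiction for small $\eta$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Choose $\eta\in(0,1/3)$ with $(1-3\eta)^{-1}<\lambda_1$.
Let $\varphi$ be a smooth even probability density on $\R/\mathbb Z$ that is supported in an interval of length $c_0(1-2\eta)$ and bounded by $\{c_0(1-3\eta)\}^{-1}$.
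Put $n'=\lceil(1+\eta)n\rceil$, and define the $n\times n$ Toeplitz correlation matrix $V=(v_{t-t'})$ by
\begin{align*}
v_h=\sum_{l=1}^{n'}\varphi(l/n')e^{2\pi ilh/n'}\Big/\sum_{l=1}^{n'}\varphi(l/n').
\end{align*}
It is a principal submatrix of a circulant matrix with eigenvalues $(1+o(1))\varphi(l/n')$.
For large $n$, its rank $n_0$ is therefore at most $c_0(1-2\eta)n'+1\le p-1$, and $d\|V\|/n\le\lambda_1$.
Summation by parts, applied twice, gives $|v_h|\le C\min(h,n'-h)^{-2}\le C'h^{-2}$ for $1\le h<n$.
Let $Z\sim N_{n\times d}(0,\Gamma_0\otimes V)$ with any $\Gamma_0\succ0$. Then $\lambda=d\|V\|/n$ and $\nu_h=d|v_h|$.
So the stated conditions on the dependence hold, with $\kappa$ independent of $n$ and $\Gamma_0$.

In distribution, $Z$ is a fixed linear function of a matrix $(\tilde Y,\tilde x)$ with $n_0$ independent $N_d(0,\Gamma_0)$ rows.
We are thus in the classical degenerate situation with more responses than observations.
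Take
\begin{align*}
\tilde Y=(\varepsilon\xi,\,B)\,O,\qquad \tilde x=\varrho\,\xi+\sqrt{1-\varrho^2}\,\xi',
\end{align*}
where $\xi,\xi'\in\R^{n_0}$ and $B\in\R^{n_0\times(p-1)}$ have independent standard normal entries, $\varepsilon>0$, and $O$ is a $p\times p$ orthogonal matrix.
For each $O$ and $\varepsilon$, we have $R_\emptyset-R_{\{1\}}=-n\log(1-\varrho^2)$.
We compare $\varrho=0$ with the value of $\varrho\in(0,1)$ that makes this difference equal to $\delta$.

Put the Haar prior on $O$.
The conditional law of $\tilde Y$ given $(\xi,\xi',B)$ then depends only on $\tilde Y\tilde Y^\top=BB^\top+\varepsilon^2\xi\xi^\top$.
The Wishart matrix $BB^\top$ has a density, because $p-1\ge n_0$, and it is independent of $(\xi,\tilde x)$.
By continuity of translations in $L^1$ and dominated convergence, the law of $(\tilde Y\tilde Y^\top,\tilde x)$ converges in total variation to that of $(BB^\top,\tilde x)$ as $\varepsilon\to0$.
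This limit does not depend on $\varrho$.
For small $\varepsilon$, the two mixture laws of the data are therefore within total variation distance $0.01$.
The two average error probabilities of any procedure sum to at least $0.99$, which proves the theorem. \qed

\end{document}
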